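# Unidirected Index Coding Problems with Subpolynomial Broadcast Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** An index coding problem is unidirected if no two receivers know each other's messages. Every linear code for such a problem with $n$ messages has rate at least $\sqrt n$. It is shown that no polynomial lower bound holds for nonlinear codes. For every sufficiently large $n$, an explicit $n$-node tournament has a zero-error code of length $2^{O((\log n\log\log n)^{2/3})}$ for one-bit messages. Hence, on unidirected graphs, uncoded transmission and clique covering can exceed the broadcast rate by a factor of $n^{1-o(1)}$. With other parameters, the construction gives tournaments of broadcast rate $n^{o(1)}$ on which every linear code, of any block length and with any time sharing among finite fields, has rate $n^{1-o(1)}$. Finally, the known logarithmic lower bound for unidirected graphs is shown to be, up to a constant factor, the best that the polymatroidal bound can give.

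## I. Introduction

In the index coding problem [2], [3], a server holds a message $x_v\in\{0,1\}^t$ for each receiver $v$ in a set $V$ of size $n$. Receiver $v$ wants $x_v$ and already has the messages $x(A_v)$, where $A_v\subseteq V\setminus\{v\}$. The *side information graph* $G$ has node set $V$ and an edge $u\to v$ whenever $u\in A_v$. A $(t,r)$ index code consists of an encoder $\phi:\{0,1\}^{tn}\to\{0,1\}^r$ and decoders $\psi_v$ such that
$$\psi_v(\phi(x),x(A_v))=x_v\qquad\text{for all } x \text{ and all } v\in V.$$
The *broadcast rate* $\beta(G)$ is the infimum of $r/t$ over all such codes.

The known efficient algorithms approximate $\beta$ only within factors of $n^{1-o(1)}$ [4], [5]. Arbabjolfaei and Kim [1] therefore looked for classes of graphs on which a simple scheme comes within $O(n^{1-\epsilon})$ of the optimum, and found several by means of Ramsey numbers. Their last class was that of *unidirected* graphs, in which no two receivers know each other's messages. Here all cliques are single nodes, so clique covering reduces to uncoded transmission. They proved that $\beta\ge\lfloor\log n\rfloor$ on this class, which gives only the factor $O(n/\log n)$. This leaves a basic question. How much can coding save when all side information is one-way?

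Earlier results do not decide whether the logarithm can be replaced by a power of $n$. There are tournaments whose acyclic induced subgraphs all have $O(\log n)$ nodes [6]. They limit the method of [1], as the discussion in [5] shows, but they do not come with short codes. On the other hand, the rank bound for fooling sets of Dietzfelbinger, Hromkovič, and Schnitger [7] implies that every *linear* code for a unidirected graph has rate at least $\sqrt n$. The matrices of Friesen, Hamed, Lee, and Theis [8] attain this rate asymptotically. To our knowledge, no code of any kind with rate below $\sqrt n$ has been given for a unidirected graph. In particular, the method of Lubetzky and Stav [9], which changes the field or uses different fields on different parts of the graph, cannot go below $\sqrt n$ (Proposition 3).

In this paper, we construct $n$-node tournaments with
$$\beta\le 2^{O((\log n\log\log n)^{2/3})}=n^{o(1)}$$
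(Theorem 2). Thus the approximation factor in [1] for uncoded transmission on unidirected graphs cannot be improved to $O(n^{1-\epsilon})$ for any $\epsilon>0$. We then show that, with other parameters, the construction gives tournaments with $\beta=n^{o(1)}$ on which all linear codes have rate $n^{1-o(1)}$ (Theorem 3). This covers vector linear codes and time sharing among different fields. Blasiak, Kleinberg, and Lubetzky [10] proved a gap of $n^{\epsilon}$, for some fixed $\epsilon>0$, between vector linear and nonlinear codes, and raised the possibility of a gap of $n^{1-\epsilon}$. Finally, we show that the polymatroidal bound is $O(\log n)$ for some tournaments (Theorem 4). We do not determine whether the least broadcast rate of a unidirected graph is polylogarithmic.

The construction uses two known ingredients. The first is the family of Ramsey graphs of Frankl and Wilson [11] and Alon [12], each of which has low rank in its own characteristic. These graphs were brought to index coding in [9]. The second is the re-encoding of the output of one code by a code over another alphabet, used in [10] for lexicographic products. Our contribution is a way to combine them that removes every bidirectional edge.

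We place the messages at the leaves of a tree. A receiver obtains its message from the parity of all messages and the parities of the subtrees that branch off its own path. Each of the latter parities is delivered by the code of a Ramsey graph. A different prime is used for each level of the tree and for each side of the path, and this forces all the required side information to be one-way.

Throughout the paper, logarithms are to base 2, $[k]=\{1,\dots,k\}$, and $\mathbb F_p$ is the field with $p$ elements. For a string $v=(v_1,\dots,v_k)$, we write $v_{<s}=(v_1,\dots,v_{s-1})$.

## II. Mathematical Preliminaries

### A. Unidirected Graphs

A directed graph is *unidirected* if it has at most one of the edges $u\to v$ and $v\to u$ for every pair of distinct nodes. It is a *tournament* if it has exactly one. Every unidirected graph can be completed to a tournament by adding edges.

A $(t,r)$ code remains valid when edges are added. It also gives a $(t,r)$ code for every induced subgraph, obtained by setting the deleted messages to zero.

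### B. Matrices of Low Rank

A matrix $M$ over a field, indexed by the nodes of an undirected graph $H$, *fits* $H$ if $M(a,a)=1$ for all $a$ and $M(a,a')=0$ for all distinct nonadjacent $a,a'$.

Rank is multiplicative under the Kronecker product $\otimes$. The entrywise product of two matrices is a submatrix of their Kronecker product, so its rank is at most the product of their ranks.

Let $\delta(a,a')$ denote the Hamming distance between $a,a'\in\{0,1\}^d$.

**Lemma 1.** *If $F$ is a polynomial of degree at most $e$ over a field, then the matrix $\big(F(\delta(a,a'))\big)_{a,a'\in\{0,1\}^d}$ has rank at most $(2d+1)^e$ over that field.*

*Proof:* The matrix with entries
$$\delta(a,a')=\sum_{h=1}^d\big(a_h(1-a'_h)+(1-a_h)a'_h\big)$$
has rank at most $2d$. Its $j$-th entrywise power therefore has rank at most $(2d)^j$, and $\sum_{j=0}^e(2d)^j\le(2d+1)^e$. ∎

### C. Ramsey Graphs

We use the following version of the Frankl–Wilson construction, with one prime for each color.

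**Lemma 2** (after Frankl and Wilson [11] and Alon [12])**.** *Let $P$ be a positive integer, let $d=P^2$, and let $p_1,\dots,p_m$ be distinct primes in $(P,2P]$. Let $H_i$ be the graph on $\{0,1\}^d$ in which distinct $a,a'$ are adjacent iff $p_i$ divides $\delta(a,a')$. Then $H_1,\dots,H_m$ are pairwise edge-disjoint, and $H_i$ is fitted by a matrix $M_i$ over $\mathbb F_{p_i}$ of rank at most $(2d+1)^{2P}$.*

*Proof:* For $i\ne j$ we have $p_ip_j>d$, so no integer in $[d]$ is divisible by both primes. By Fermat's little theorem, the matrix
$$M_i(a,a')=1-\delta(a,a')^{p_i-1}$$
over $\mathbb F_{p_i}$ fits $H_i$. Lemma 1 bounds its rank. ∎

## III. Existing Bounds on the Broadcast Rate

The size of a maximum acyclic induced subgraph (MAIS) is a lower bound on $\beta$ [3]. It yields the following.

**Proposition 1** (Arbabjolfaei and Kim [1])**.** *Every unidirected graph $G$ with $n$ nodes satisfies $\beta(G)\ge\lfloor\log n\rfloor$.*

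The submodularity of entropy gives a stronger bound than MAIS. Let $B_v=V\setminus(A_v\cup\{v\})$.

**Proposition 2** (Polymatroidal bound [10], [13])**.** *Let $b_{\mathrm{PM}}(G)$ be the minimum of $f(V)$ over all nondecreasing submodular functions $f:2^V\to\mathbb R$ such that $f(\emptyset)=0$ and*
$$f(\{v\})\le1,\qquad f(B_v\cup\{v\})=f(B_v)+1\qquad\text{for all }v\in V.$$
*Then $b_{\mathrm{PM}}(G)\le\beta(G)$.*

Indeed, for independent uniform messages, $f(S)=H(\phi(x)\mid x(V\setminus S))/t$ satisfies these conditions.

We use the term *linear code* in a broad sense. The messages $x_v$ lie in nontrivial finite abelian groups $X_v$, and the encoder is a homomorphism $\phi:\bigoplus_vX_v\to Y$ into a finite abelian group. The decoders are arbitrary. Every receiver can decode iff
$$\phi(z)=0\ \text{ and }\ z(A_v)=0\quad\Longrightarrow\quad z_v=0\qquad\text{for all } z \text{ and } v.\tag{1}$$
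The rate of the code is $\log|Y|/\min_v\log|X_v|$, and $\beta_{\mathrm{lin}}(G)$ is the infimum of these rates. The definition includes vector linear codes over all finite fields and rings. By taking direct sums, it also includes time sharing among such codes.

The scalar case of the next bound is the fooling set inequality of [7]. We include a proof for all linear codes. The reduction to prime fields is in the spirit of Connelly and Zeger [14].

**Proposition 3** (Fooling set bound)**.** *Every unidirected graph $G$ with $n$ nodes satisfies $\beta_{\mathrm{lin}}(G)\ge\sqrt n$.*

*Proof:* We show that (1) implies
$$\sum_v\log|X_v|\le\sqrt n\,\log|Y|,\tag{2}$$
where trivial groups are now allowed.

Suppose first that $X_v=\mathbb F_q^{t_v}$ and $Y=\mathbb F_q^r$ for a prime $q$, and write $\phi(x)=\sum_uE_ux_u$. By (1), $x_v$ is a linear function of $\phi(x)$ and $x(A_v)$. Hence there are matrices $D_v$ with $D_vE_v=I$ and $D_vE_u=0$ for $u\in B_v$. Since $G$ is unidirected, at least one of $D_vE_u$ and $D_uE_v$ vanishes when $u\ne v$. Thus, for any $t_u\times t_u$ matrices $Z_u$,
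$$D_v\Big(\sum_uE_uZ_uD_u\Big)E_v=Z_v.$$
The map $(Z_u)_u\mapsto\sum_uE_uZ_uD_u$ is therefore injective, and $\sum_vt_v^2\le r^2$. The Cauchy–Schwarz inequality gives (2).

For a finite abelian group $X$, a prime $q$, and $e\ge0$, let $X^{(q,e)}=\{z\in q^eX: qz=0\}$. This is a vector space over $\mathbb F_q$, and decomposing $X$ into cyclic groups shows that $|X|=\prod_{q,e}|X^{(q,e)}|$. The encoder maps $\bigoplus_vX_v^{(q,e)}$ into $Y^{(q,e)}$, and this restriction still satisfies (1). Summing the inequalities (2) for these restrictions proves the general case. ∎

Proposition 3 is asymptotically tight. For infinitely many $n$, the matrices in [8, Theorem 4.1] give unidirected graphs with binary scalar linear codes of length $(1+o(1))\sqrt n$.

## IV. Nonlinear Codes

We first show how to turn edge-disjoint undirected graphs of low rank into one unidirected graph with a short code.

**Theorem 1.** *Let $H_1,\dots,H_{2k}$ be pairwise edge-disjoint undirected graphs on a set $\Omega$ of size $b$. Suppose that each $H_i$ is fitted by a matrix $M_i$ of rank at most $\rho$ over a prime field $\mathbb F_{p_i}$ with $p_i\le p$. Then there is a unidirected graph $G$ with $b^k$ nodes that has a $(1,r)$ index code with*
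$$r\le1+2kb\,\rho^{k-1}\lceil\log p\rceil.$$

*Proof:* Fix a linear order on $\Omega$. Identify the $2k$ indices $i$, which we call *colors*, with the pairs $(s,\sigma)\in[k]\times\{+,-\}$.

*The graph.* The node set is $V=\Omega^k$. There is an edge $u\to v$ of color $i=(s,\sigma)$ if the following three conditions hold.

- (E1) $u_{<s}\ne v_{<s}$.
- (E2) For every $h<s$, the symbols $u_h$ and $v_h$ are equal or adjacent in $H_i$.
- (E3) $u_s>v_s$ if $\sigma=+$, and $u_s<v_s$ if $\sigma=-$.

Let $G$ consist of the edges of all colors.

To see that $G$ is unidirected, take distinct nodes $u,v$, and let $h$ be the first position at which they differ. Suppose that an edge of color $i=(s,\sigma)$ joins them in either direction. Then $h<s$ by (E1), and $\{u_h,v_h\}$ is an edge of $H_i$ by (E2). Since the graphs $H_i$ are edge-disjoint, the pair $\{u,v\}$ determines the color $i$. For this color, (E3) permits only one direction.

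*The encoder.* For $0\le s\le k$ and $w\in\Omega^s$, let $y_w\in\{0,1\}$ be the parity of the messages $x_u$ over all nodes $u$ that begin with $w$. In particular, $y_\emptyset$ is the parity of all messages.

For each color $i=(s,\sigma)$ and each $c\in\Omega$, regard the bits $y_{(w,c)}$ as the elements $0$ and $1$ of $\mathbb F_{p_i}$, and form the vector
$$z^{i,c}=M_i^{\otimes(s-1)}\,\big(y_{(w,c)}\big)_{w\in\Omega^{s-1}}$$
over $\mathbb F_{p_i}$. Here $M_i^{\otimes0}$ is the $1\times1$ identity matrix. The vector $z^{i,c}$ lies in the column space of $M_i^{\otimes(s-1)}$, which has dimension at most $\rho^{k-1}$. Its coordinates in a fixed basis of that space take at most $\rho^{k-1}\lceil\log p\rceil$ bits.

The server broadcasts $y_\emptyset$ and the $2kb$ vectors $z^{i,c}$. This gives the stated length.

*The decoders.* Fix a receiver $v$. Every node $u\ne v$ begins with $(v_{<s},c)$ for exactly one pair $(s,c)$ with $c\ne v_s$. Therefore
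$$x_v=y_\emptyset\oplus\bigoplus_{s=1}^k\ \bigoplus_{c\ne v_s}y_{(v_{<s},c)}.\tag{3}$$
It suffices to show that $v$ can find $y_{(v_{<s},c)}$ for each $s$ and each $c\ne v_s$.

Let $i=(s,+)$ if $c>v_s$, and let $i=(s,-)$ if $c<v_s$. The entry of $z^{i,c}$ at index $v_{<s}$ is
$$y_{(v_{<s},c)}+\sum_{w\in\Omega^{s-1}\setminus\{v_{<s}\}}\Big(\prod_{h<s}M_i(v_h,w_h)\Big)\,y_{(w,c)}\pmod{p_i}.\tag{4}$$
Consider a string $w$ whose coefficient in the sum is nonzero, and any node $u$ that begins with $(w,c)$. Condition (E1) holds because $w\ne v_{<s}$. Condition (E2) holds because $M_i$ fits $H_i$. Condition (E3) holds by the choice of $i$. Hence $u\in A_v$.

Receiver $v$ thus knows every message that enters $y_{(w,c)}$. It can compute the sum in (4) and subtract it. What remains is $y_{(v_{<s},c)}$ modulo $p_i$, which determines this bit. Equation (3) now gives $x_v$. ∎

**Remark 1.** The code is nonlinear because sums modulo 2 are used as inputs to sums modulo other primes. This is why Proposition 3 does not apply to it.

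We now apply Theorem 1 to the Ramsey graphs of Lemma 2. Let $P$ be a sufficiently large integer, and let
$$d=P^2,\qquad 1\le k\le\frac{P}{2\log P}.\tag{5}$$
By the prime number theorem, $(P,2P]$ contains at least $2k$ primes. Take the smallest $2k$ of them, and denote the resulting unidirected graph by $G(P,k)$.

This graph has $2^{kP^2}$ nodes. In Theorem 1 we have $b=2^{P^2}$, $\rho=(2P^2+1)^{2P}$, and $p=2P$. Hence $G(P,k)$ has a $(1,r)$ code with
$$\log r\le P^2+2kP\log(2P^2+1)+O(\log P)\le4P^2,\tag{6}$$
since the middle term is at most $(2+o(1))P^2$ by (5). This leads to the main result of the paper.

**Theorem 2.** *For every sufficiently large $n$, there is a tournament $T$ with $n$ nodes that has a $(1,r)$ index code with*
$$r\le2^{O((\log n\log\log n)^{2/3})}.$$
*In particular, $\beta(T)=n^{o(1)}$. The direction of any edge of $T$ can be computed in time polynomial in $\log n$.*

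*Proof:* Set $k=\lfloor P/(2\log P)\rfloor$, and choose the smallest $P$ for which $kP^2\ge\log n$. Then $\log n=\Theta(P^3/\log P)$, and so
$$P=\Theta\big((\log n\log\log n)^{1/3}\big).$$
Take the subgraph of $G(P,k)$ induced by its first $n$ nodes in lexicographic order, and direct each missing edge according to that order. The resulting tournament inherits the code of $G(P,k)$, whose length is at most $2^{4P^2}$ by (6).

Each node is a string of $kP^2=O(\log n)$ bits, and conditions (E1)–(E3) can be tested in time polynomial in this length. ∎

Together with Proposition 1, this determines the worst-case performance of uncoded transmission up to a factor of $n^{o(1)}$.

**Corollary 1.** *The maximum of $n/\beta(G)$ over unidirected graphs $G$ with $n$ nodes is $n^{1-o(1)}$. Thus, for every $\epsilon>0$, uncoded transmission, clique covering, and fractional clique covering all fail to approximate the broadcast rate of unidirected graphs within a factor of $O(n^{1-\epsilon})$.*

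There is also a consequence for storage codes on graphs [15].

**Corollary 2.** *For the tournaments in Theorem 2, there is a code $\mathcal C\subseteq\{0,1\}^n$ of size $2^{n-n^{o(1)}}$ in which every coordinate $x_v$ is a function of $x(A_v)$.*

*Proof:* Let $\mathcal C$ be a largest set on which the encoder is constant. Then $|\mathcal C|\ge2^{n-r}$, and the decoders give the required functions. ∎

## V. Linear Codes

Theorem 2 and Proposition 3 already separate linear from nonlinear codes by a factor of $n^{1/2-o(1)}$. With fewer levels in the tree, we obtain a factor of $n^{1-o(1)}$. We need the following extension of the product argument in [9, Claim 2.5].

**Lemma 3.** *Let $G$ have $n$ nodes, and let $\kappa$ be a positive integer. Suppose that for every prime $q$ there is a $V\times V$ matrix $K_q$ over $\mathbb F_q$, with nonzero diagonal entries and rank at most $\kappa$, such that the edges $u\to v$ of $G$ with $K_q(v,u)\ne0$ form an acyclic graph. Then $\beta_{\mathrm{lin}}(G)\ge n/\kappa$.*

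*Proof:* We show that (1) implies $\prod_v|X_v|\le|Y|^\kappa$. A homomorphism respects the decomposition into primary components. We may therefore assume that all the groups have order a power of a single prime $q$.

Choose integers $\alpha_{vj}$ and $\gamma_{uj}$ such that
$$K_q(v,u)\equiv\sum_{j=1}^\kappa\alpha_{vj}\gamma_{uj}\pmod q.$$
Define a homomorphism $\Phi:\bigoplus_uX_u\to Y^\kappa$ by
$$\Phi(z)=\Big(\phi\big((\gamma_{uj}z_u)_{u\in V}\big)\Big)_{j\in[\kappa]}.$$
It suffices to prove that $\Phi$ is injective.

If it is not, its kernel contains an element $z$ of order $q$. Let $S=\{u:z_u\ne0\}$. By acyclicity, there is a node $v\in S$ such that $K_q(v,u)=0$ for every $u\in S\cap A_v$. Since $qz=0$, the tuple
$$z'=\big(K_q(v,u)z_u\big)_{u\in V}=\sum_{j=1}^\kappa\alpha_{vj}\,(\gamma_{uj}z_u)_{u\in V}$$
is well defined, and $\phi(z')=0$ because $\Phi(z)=0$. But $z'(A_v)=0$ and $z'_v\ne0$, which contradicts (1). ∎

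**Theorem 3.** *For every sufficiently large $n$, there is a tournament $T$ with $n$ nodes such that*
$$\beta(T)\le\lambda\qquad\text{and}\qquad\beta_{\mathrm{lin}}(T)\ge n/\lambda,$$
*where $\lambda=2^{O((\log n)^{4/5}\log\log n)}=n^{o(1)}$.*

*Proof:* Set $k=\lfloor\sqrt P\rfloor$, and choose the smallest $P$ for which $kP^2\ge\log n$. Then $P=\Theta((\log n)^{2/5})$, and (5) holds for large $n$. Let $G=G(P,k)$.

*The tournament.* Call a pair of distinct nodes $u,v$ *$i$-pure* if $u_h$ and $v_h$ are equal or adjacent in $H_i$ for every $h\in[k]$. By edge-disjointness, a pair is $i$-pure for at most one color $i$.

For each color $i=(s,\sigma)$, choose a linear order $\prec_i$ on the nodes such that $u\prec_iv$ whenever (E3) holds. Sorting by the $s$-th symbol gives such an order. Let $\prec_0$ be any linear order on the nodes.

Complete $G$ to a tournament $T'$ as follows. If a nonadjacent pair is $i$-pure, direct it from the smaller node to the larger in $\prec_i$. If it is not pure for any color, use $\prec_0$. Let $T$ be any subtournament of $T'$ with $n$ nodes. By (6), $\beta(T)\le2^{4P^2}$.

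We now verify the hypothesis of Lemma 3 for $T'$, and hence for $T$, with
$$\kappa=(2d+1)^{2k^2P}.$$
Let $q$ be a prime.

*Case 1: $q=p_i$ for some color $i$.* Let $K_q=M_i^{\otimes k}$. Its diagonal entries are 1, and its rank is at most $(2d+1)^{2kP}\le\kappa$.

Let $u\to v$ be an edge of $T'$ with $K_q(v,u)\ne0$. Then the pair $u,v$ is $i$-pure. If the edge was added to $G$, then $u\prec_iv$ by construction. If it is an edge of $G$ of color $j$, then the first differing symbols of $u$ and $v$ are adjacent in both $H_i$ and $H_j$. Hence $j=i$, and $u\prec_iv$ by (E3). All these edges follow the order $\prec_i$, so they form an acyclic graph.

*Case 2: $q\notin\{p_1,\dots,p_{2k}\}$.* Consider the rational polynomial
$$F(z)=\prod_{i=1}^{2k}\binom{z/p_i-1}{P}$$
of degree $2kP$. It has three properties.

- $F(0)=\binom{-1}{P}^{2k}=1$.
- If $z\in[d]$ is divisible by some $p_i$, then $z/p_i-1\in\{0,\dots,P-1\}$, and so $F(z)=0$.
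- For every integer $z$, the denominator of $F(z)$ is prime to $q$.

For the last property, note that $\xi=z/p_i-1$ has denominator prime to $q$. It is therefore congruent to an integer $\xi'$ modulo the highest power of $q$ that divides $P!$. That power divides $\xi'(\xi'-1)\cdots(\xi'-P+1)$, and hence also the numerator of $\xi(\xi-1)\cdots(\xi-P+1)$.

We may thus reduce the matrix $\big(F(\delta(a,a'))\big)_{a,a'}$ modulo $q$. Call the result $L_q$. Reduction does not increase rank, since vanishing minors remain zero. By Lemma 1, $L_q$ has rank at most $(2d+1)^{2kP}$. Its diagonal entries are 1, and it vanishes on the edges of every $H_i$.

Let $K_q=L_q^{\otimes k}$, which has rank at most $\kappa$. If $u\ne v$ and $K_q(v,u)\ne0$, then no pair $\{u_h,v_h\}$ is an edge of any $H_i$. The pair $u,v$ is then neither adjacent in $G$ nor pure, so its edge in $T'$ follows $\prec_0$. These edges again form an acyclic graph.

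Lemma 3 gives $\beta_{\mathrm{lin}}(T)\ge n/\kappa$. Since $k^2\le P$, we have $\log\kappa=O(P^2\log P)$. Taking $\lambda=\max\{\kappa,2^{4P^2}\}$ completes the proof. ∎

## VI. The Polymatroidal Bound

We now return to the lower bound in Proposition 1. By [6], the MAIS bound can improve it by at most a constant factor. We show that the same is true of the polymatroidal bound.

**Theorem 4.** *For every $n\ge2$, there is a tournament $T$ with $n$ nodes such that $b_{\mathrm{PM}}(T)\le3\lceil2\log n\rceil$.*

*Proof:* Let $m=\lceil2\log n\rceil$. For $I\subseteq V$, let $B_I=\bigcap_{v\in I}B_v$, with $B_\emptyset=V$. Note that $B_I$ is disjoint from $I$.

In a uniformly random tournament, two given disjoint $m$-sets $I,J$ satisfy $J\subseteq B_I$ with probability $2^{-m^2}$. There are fewer than $n^{2m}\le2^{m^2}$ such pairs. Hence there is a tournament $T$ in which $|B_I|<m$ whenever $|I|\ge m$. For this tournament, define
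$$g(S,I)=3m-|I|+|S\setminus B_I|,\qquad f(S)=\min\Big\{|S|,\ \min_{|I|\le m}g(S,I)\Big\}.$$
Then $f(\emptyset)=0$ and $f(V)\le g(V,\emptyset)=3m$. Adding one element to $S$ increases $f(S)$ by 0 or 1. Moreover,
$$f(S)\le g(S,I)\qquad\text{whenever }|I|\le2m.\tag{7}$$
For $|I|\le m$, this holds by definition. For $m<|I|\le2m$, it follows from $|S|\le m+|S\setminus B_I|\le g(S,I)$.

*Submodularity.* Let $S,S'\subseteq V$. If $f(S)=|S|$, then
$$f(S\cup S')+f(S\cap S')\le f(S')+|S\setminus S'|+|S\cap S'|=f(S')+f(S).$$
The case $f(S')=|S'|$ is symmetric. Otherwise, $f(S)=g(S,I)$ and $f(S')=g(S',I')$ with $|I|,|I'|\le m$. Since $B_{I\cap I'}\supseteq B_I\cup B_{I'}$ and $B_{I\cup I'}=B_I\cap B_{I'}$, counting each node separately gives
$$|(S\cup S')\setminus B_{I\cap I'}|+|(S\cap S')\setminus B_{I\cup I'}|\le|S\setminus B_I|+|S'\setminus B_{I'}|.$$
Together with (7), this yields
$$f(S\cup S')+f(S\cap S')\le g(S\cup S',I\cap I')+g(S\cap S',I\cup I')\le f(S)+f(S').$$

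*The decoding condition.* Let $S=B_v\cup\{v\}$. It suffices to show that $f(B_v)\le f(S)-1$. This is clear if $f(S)=|S|$, so suppose that $f(S)=g(S,I)$ with $|I|\le m$. If $v\notin B_I$, then $g(B_v,I)=f(S)-1$. If $v\in B_I$, then $v\notin I$ and $g(B_v,I\cup\{v\})=f(S)-1$. In both cases, (7) gives the claim.

Thus $f$ satisfies the conditions of Proposition 2, and $b_{\mathrm{PM}}(T)\le3m$. ∎

**Remark 2.** The least broadcast rate of an $n$-node unidirected graph now lies between $\lfloor\log n\rfloor$ and $2^{O((\log n\log\log n)^{2/3})}$. By Theorem 4, a superlogarithmic lower bound would need an argument beyond the polymatroidal bound. We also do not know whether the broadcast rate can be $n^{o(1)}$ when directed triangles are excluded as well. Hajebi [16] has shown that the MAIS of a digraph without a cyclic triangle can be this small.
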